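# Worst-case efficiency of signs weighted by halfspace depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what efficiency can be guaranteed, over elliptical laws in a fixed dimension $p\ge2$, by location and shape estimates built from signs weighted by empirical halfspace depth. For smooth nonnegative functions of the depth, the best guarantees are $(p-1)^2/p^2$ relative to the sample mean and $p^2/(p+2)^2$ relative to the sample covariance matrix. These are the guarantees of unweighted signs, and tuning the weight to the true law does not raise them. For smooth increasing bounded scores of the depth *ranks*, the guarantee is zero. Over unimodal laws whose depth has a square-integrable density, it is positive exactly when $p\le4$ for location and $p\le5$ for shape. For $p\ge4$, the rank-weighted spatial median has worst-case rate exactly $n^{-2/(p+1)}$ over unimodal spherical laws with bounded median radius.

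## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from an elliptical law on $\mathbb R^p$, with empirical measure $F_n$. We work with the *sign* $S(x)=x/\|x\|$, where $S(0)=0$, and the *halfspace depth*
$$D_n(x)=\min_{\|v\|=1}F_n\{z:v^T(z-x)\ge0\}.$$
The manuscript [10] multiplies each sign by a *peripherality*, obtained from a depth or from the ranking that a depth induces; see also [7]. This gives a weighted spatial median and an affine equivariant depth covariance matrix (ADCM). Efficiencies of the ADCM are reported there for six families of laws. We ask how far such comparisons can be turned into guarantees over all elliptical laws.

The classical guarantees are those of Hodges and Lehmann [5] and Chernoff and Savage [1]. Wilcoxon and normal scores never have asymptotic relative efficiency (ARE) below $0.864$ and $1$, respectively. For signs weighted by ranks of *Mahalanobis distances*, Hallin and Paindaveine [3] proved analogues of both theorems in every dimension, and [9, 2] extended the second to shape. At an elliptical law, depth ranks [6] and Mahalanobis ranks estimate the same quantities, so one might expect the same guarantees. Table 1 shows what holds instead.

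| Weights | Laws | Location | Shape |
|---|---|---|---|
| best function of depth | all | $(p-1)^2/p^2$ | $p^2/(p+2)^2$ |
| depth ranks | all regular | $0$ | $0$ |
| depth ranks | regular unimodal | positive iff $p\le4$ | positive iff $p\le5$ |

Table 1: Worst-case ARE, for the weights and laws defined in Section 2.

The closest earlier work on depth weights is [8, 14, 13], which gives limit laws for depth-weighted means and covariance matrices, and [15], which treats the depth rank-sum statistic. Our expansion in Section 2 follows their method. Those papers work at a fixed law, and we know of no earlier version of the worst-case results in Sections 3–5. Proofs are collected at the end.

## 2 Depth-weighted estimates of location and shape

### 2.1 Formulation

Write $X=\mu+\Sigma^{1/2}Z$ with $\det\Sigma=1$. Here $Z=RU$ has law $F$, the direction $U$ is uniform on the sphere, and the radius $R$ is independent of $U$ with distribution function $G$. Unless stated otherwise, we assume:

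**(E)** $R$ has a density $G'$ that is positive and piecewise continuous on some $(0,\omega)$, $\omega\le\infty$, and zero elsewhere. Also $ER^{-1}<\infty$.

We call $F$ *unimodal* if its density is a nonincreasing function of $\|z\|$.

Put $m=(p-1)/2$. The first coordinate $\xi$ of $U$ has density $C_p(1-x^2)^{m-1}$. Hence $W=R\xi$ has density
$$g(r)=C_p\,E\big[R^{-1}(1-r^2/R^2)^{m-1};\,R>r\big],\qquad r>0. \tag{1}$$
With $h(r)=\Pr(W>r)$, the population depth is $D(z)=h(\|z\|)$. The density of $D(Z)$ at $h(r)$ is
$$q(r)=G'(r)/g(r).$$
We call $F$ *regular* if $D(Z)$ has a square-integrable density, that is, if $Eq(R)<\infty$. Normal and $t$ laws are regular.

We consider two kinds of peripherality.

**(V)** *Depth values:* $P_i=\varphi(D_n(X_i))$, where $\varphi\in C^1[0,1]$ is nonnegative and not identically zero on $[0,1/2]$.

**(R)** *Depth ranks:* $P_i=J(\rho_i)$, where $\rho_i=n^{-1}\#\{j:D_n(X_j)\ge D_n(X_i)\}$, and $J\in C^1[0,1]$ satisfies $J\ge0$ and $J'>0$.

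Their population versions are $P(r)=\varphi(h(r))$ and $P(r)=J(G(r))$. The halfspace weight of [7] is $\varphi(u)=1-u$. The Wilcoxon score is $J(u)=u$.

Let $Y_1(u)=u$ and $Y_2(u)=uu^T-I_p/p$. The location estimate and standardized ADCM of [10, Section 8.2] solve
$$\sum_{i=1}^nP_i^k\,Y_k\big(S(V^{-1/2}(X_i-\mu))\big)=0,\qquad k=1,2,\quad\det V=1. \tag{2}$$
By $(\hat\mu,\hat V)$ we mean any $\sqrt n$-consistent sequence solving (2) up to $o_P(\sqrt n)$. Constant weights give the estimates of [4, 11]. By equivariance we take $\mu=0$ and $\Sigma=I_p$, so that $X_i=Z_i=R_iU_i$. Throughout, $k=1$ refers to location and $k=2$ to shape.

### 2.2 Influence functions

For $x\ge0$, let
$$c_1(x)=E[\xi;\,\xi\ge x]=\frac{C_p}{2m}(1-x^2)_+^m,\qquad c_2(x)=x\,c_1(x).$$
Put $a_k=P^k$ and
$$\psi_k=a_k-\Theta_k,\qquad \Theta_k(s)=\int_0^s c_k(r/s)\,q(r)\,a_k'(r)\,dr. \tag{3}$$
Inside expectations, these functions are evaluated at $R$.

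**Proposition 2.1.** *Assume (V), or assume (R) with $F$ regular. Then $(\hat\mu,\hat V)$ exists, and*
$$\hat\mu=\frac{p}{(p-1)E[a_1/R]}\cdot\frac1n\sum_i\psi_1(R_i)U_i+o_P(n^{-1/2}),$$
$$\hat V-I_p=\frac{p+2}{Ea_2}\cdot\frac1n\sum_i\psi_2(R_i)Y_2(U_i)+o_P(n^{-1/2}).$$
*The first expansion also holds if $V$ is held at $I_p$.*

The term $\Theta_k$ is the effect of estimating the depth. The efficiency formulas of [10] treat the weight as a given function of the standardized radius, and so contain no such term.

### 2.3 ARE calculations

Suppose $ER^{2k}<\infty$. Comparison with the sample mean and the standardized sample covariance matrix gives
$$ARE_k=e_k\,\frac{(E[a_kR^{k-2}])^2\,ER^{2k}}{E\psi_k^2\,(ER^{2k-2})^2},\qquad e_1=\Big(\frac{p-1}{p}\Big)^2,\quad e_2=\Big(\frac p{p+2}\Big)^2. \tag{4}$$
Infima of $ARE_k$ are always taken over laws with this moment finite.

## 3 Weights from depth values

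If the data lie on a sphere, all their depths tie and weighting has no effect. For laws with a density, a steep $\varphi$ tuned to the law could still exploit small differences in depth. The next theorem exhibits densities at which the gain from doing so is arbitrarily small.

**Theorem 3.1.** *Consider weights (V), and let $k\in\{1,2\}$.*

*(a) If $Z$ has density proportional to $(1-\|z\|^2)^{\epsilon-1}$ on the unit ball, $\epsilon>0$, then for every $\varphi$,*
$$ARE_k\le\left[\frac{(p+k-2)(p-1+2\epsilon)}{(p-1)(p+2k-2+2\epsilon)}\right]^2 .$$

*(b) Constant weights have $ARE_k\ge e_k$ at every law. If $p\ge3$, so do the weights $\varphi(u)=c-u$ for every $c\ge1/2$.*

*Consequently, for all $p\ge2$,*
$$\sup_\varphi\inf_F ARE_k=\inf_F\sup_\varphi ARE_k=e_k .$$

For $p\ge3$, then, $e_k$ is the exact Hodges–Lehmann constant of the linear halfspace weights, and no other weight (V) has a larger one. We do not determine the constant of the linear weights when $p=2$.

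Restricting to unimodal laws leaves little room for improvement. Such laws are scale mixtures of uniform laws on balls, so by (4) constant weights guarantee $p/(p+2k)$ over them. Part (a) with $\epsilon=1$ shows that no $\varphi$ guarantees more than $p/(p+2k)+O(p^{-2})$. For location, the possible gain is at most $(p+2)^{-2}$.

## 4 Weights from depth ranks

At the normal law in high dimension, most depths are close to zero, so a fixed $\varphi$ hardly distinguishes the observations. Ranking the depths removes this defect. Its cost depends sharply on the dimension.

**Theorem 4.1.** *Fix any score $J$ as in (R).*

*(a) For every $p\ge2$, the infima of $ARE_1$ and $ARE_2$ over regular laws are zero.*

*(b) The infimum of $ARE_1$ over regular unimodal laws is positive if and only if $p\le4$.*

*(c) The infimum of $ARE_2$ over regular unimodal laws is positive if and only if $p\le5$.*

The counterexamples in (b) and (c) are the gross-error models
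$$F_{\eta,L}=(1-\eta)\,\mathrm{Unif}\{\|z\|\le1\}+\eta\,N(0,L^2I_p). \tag{5}$$
Near the edge of the ball, many observations have almost equal depth. The chance imbalance of the outliers then reorders these observations according to their direction.

## 5 The weighted spatial median

The same effect changes the rate of convergence. Let $\tilde\mu_n$ be any minimizer of $\sum_iJ(\rho_i)\|Z_i-\mu\|$. This is the estimate of [10, Section 9.1] with rank weights. Let $\mathcal U$ be the class of unimodal spherical laws with $G(1)\ge1/2$. The unweighted spatial median is $\sqrt n$-consistent uniformly over $\mathcal U$, by (12) below.

**Theorem 5.1.** *Let $p\ge4$, and let $J$ be as in (R).*

*(a) $\|\tilde\mu_n\|=O_P(n^{-2/(p+1)})$ uniformly over $\mathcal U$.*

*(b) For every $\eta\in(0,1/2)$ there is $c>0$ such that, when the sample of size $n$ is drawn from $F_{\eta,n}\in\mathcal U$,*
$$\liminf_{n\to\infty}\Pr\big(\|\tilde\mu_n\|\ge c\,n^{-2/(p+1)}\big)\ge c .$$

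The law in (b) varies with $n$. The usual rate can also fail at a fixed law.

**Proposition 5.2.** *For $p\ge4$ and $J$ as in (R), there is a unimodal spherical law at which $\sqrt n\,\tilde\mu_n$ is not bounded in probability.*

## Proofs

Unless indicated otherwise, positive constants $c,C$ depend only on $p$ and the weight function. Let $\mathbb G_n=\sqrt n(F_n-F)$. We use two standard facts from [12]. Uniformly bounded VC-subgraph classes are Donsker, with asymptotic tightness and equicontinuity holding uniformly in $F$. Uniformly bounded monotone functions of one variable form a Donsker class.

***Proof of Proposition 2.1.*** *The depth process.* Put $H(x,v)=\{z:v^T(z-x)\ge0\}$ and $\Delta_n=\sqrt n(D_n-D)$. Let $\|\mathbb G_n\|$ be the supremum over halfspaces, so that $\|\Delta_n\|_\infty\le\|\mathbb G_n\|=O_P(1)$. If $v_n(x)$ attains $D_n(x)$, then
$$\mathbb G_nH(x,v_n)\le\Delta_n(x)\le\mathbb G_nH(x,S(x)),\qquad h(v_n^Tx)-h(\|x\|)\le\frac{2\|\mathbb G_n\|}{\sqrt n}. \tag{6}$$
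Thus $v_n-S(x)\to0$ in probability, uniformly for $\|x\|$ in compact subsets of $(0,\omega)$. On such sets equicontinuity gives, as in [8],
$$\Delta_n(x)=\mathbb G_nH(x,S(x))+o_P(1). \tag{7}$$

*The weights.* Fix $k$ and write $a=a_k$. We claim that $P_i^k=\hat a(R_i)+\epsilon_i/\sqrt n$, where:

1. $n^{-1/2}\sum_i(\hat a-a)(R_i)Y_k(U_i)=o_P(1)$.
2. $|\epsilon_i|+\sqrt n|(\hat a-a)(R_i)|\le O_P(1)\,b(R_i)$ uniformly in $i$, with $Eb(R)<\infty$.
3. $\epsilon_i=-(a'/g)(R_i)\Delta_n(Z_i)+o_P(1)$ uniformly over $R_i\in\mathcal K$, for each compact $\mathcal K\subset(0,\omega)$ avoiding the jumps of $G'$.

Under (V), take $\hat a=a$ and $b=1$. Under (R), put $Q_n(u)=F_n\{D_n\ge u\}$, so that $\rho_i=Q_n(D_n(Z_i))$, and take $\hat a(r)=J(Q_n(h(r)))^k$. With $\delta=\|\Delta_n\|_\infty/\sqrt n$,
$$F_n\{D\ge u+\delta\}\le Q_n(u)\le F_n\{D\ge u-\delta\}.$$
This proves 2 with $b(r)=1+q^*(h(r))$, where $q^*$ is the Hardy–Littlewood maximal function of the density of $D(Z)$. That density and $q^*$ both lie in $L^2$, so $Eb<\infty$.

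The function $\hat a$ is bounded and monotone, and tends to $a$ in $L^2(G)$ in probability. Any radial function times $Y_k(U)$ has mean zero. So 1 follows from equicontinuity.

For 3, it suffices to show that, uniformly for $r\in\mathcal K$ and bounded $x$,
$$\sqrt n\,\big[Q_n(h(r)+x/\sqrt n)-Q_n(h(r))\big]=-q(r)x+o_P(1).$$
Only points with $|D-h(r)|=O_P(n^{-1/2})$ affect the left side. Given $\epsilon>0$, divide the sphere into finitely many small cells. By (7), with arbitrarily high probability, $\Delta_n$ varies by at most $\epsilon$ over such points with direction in one cell. Each cell's contribution is therefore bracketed by empirical masses of sets $\{U\in\text{cell},\,D\in I\}$, where $I$ is an interval near $h(r)$ of length $(|x|\pm2\epsilon)_+/\sqrt n$. These masses equal their expectations up to $o_P(n^{-1/2})$, uniformly. Sum over the cells and let $\epsilon\to0$.

*Projection.* Symmetry and one integration give $E[Y_k(U);\,v^TU\ge x]=c_k(x)Y_k(v)$ for unit vectors $v$. By 3 and (7), the sum $n^{-1}\sum_{R_i\in\mathcal K}\epsilon_iY_k(U_i)$ equals, up to $o_P(1)$,
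$$-n^{-3/2}\sum_{i:R_i\in\mathcal K}\sum_j\frac{a'(R_i)}{g(R_i)}\,Y_k(U_i)\big[1\{U_i^TZ_j\ge R_i\}-h(R_i)\big].$$
This is a V-statistic with bounded kernel. Its Hoeffding projection is $-n^{-1/2}\sum_j\Theta_k(R_j)Y_k(U_j)$, with the integral in (3) restricted to $\mathcal K$. Now let $\Pr(R\in\mathcal K)\to1$, using 2 and the integrability of $qa'$. We obtain
$$n^{-1/2}\sum_iP_i^kY_k(U_i)=n^{-1/2}\sum_i\psi_k(R_i)Y_k(U_i)+o_P(1). \tag{8}$$

*The parameters.* A change of order $n^{-1/2}$ in $(\mu,V)$ changes the $i$th sign by at most a constant times $\min\{1,(1+R_i^{-1})/\sqrt n\}$. By 2 and dominated convergence, we may replace $P_i^k$ by $a_k(R_i)$ in the increment of (2), at a cost of $o_P(\sqrt n)$. The entries of the signs form VC-subgraph classes, so that increment may then be replaced by its expectation. Differentiation under the expectation is justified by $ER^{-1}<\infty$. It gives the increments
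$$-n\,\frac{p-1}{p}E[a_1/R]\,\mu\qquad\text{and}\qquad-n\,\frac{Ea_2}{p+2}(V-I_p),$$
the cross terms vanishing by symmetry. Together with (8), this proves existence and both expansions. □

***Proof of Theorem 3.1.*** (a) Here $G'(r)\propto r^{p-1}(1-r^2)^{\epsilon-1}$ and $g(r)\propto(1-r^2)^{m+\epsilon-1}$. Put $N=p-1+2\epsilon$. Then
$$E[R^kc_k(r/R)]=r^{k-1}E[W;\,W>r]=r^{k-1}(1-r^2)g(r)/N .$$
By Fubini's theorem,
$$E[R^k\Theta_k]=\frac1N\int_0^1a_k'(r)\,r^{k-1}(1-r^2)\,G'(r)\,dr .$$
Integrate by parts. The boundary terms vanish, and since $a_k\ge0$ and $R\le1$,
$$E[R^k\psi_k]=\frac1NE\big[a_kR^{k-2}\{p+k-2-(k-1)R^2\}\big]\ge\frac{p-1}{N}E[a_kR^{k-2}].$$
The Cauchy–Schwarz inequality and (4) now give
$$ARE_k\le e_k\Big(\frac N{p-1}\Big)^2\Big(\frac{ER^{2k}}{ER^{2k-2}}\Big)^2 .$$
As $R^2\sim\mathrm{Beta}(p/2,\epsilon)$, the moment ratio equals $(p+2k-2)/(p+2k-2+2\epsilon)$.

(b) For constant weights $\Theta_k=0$, and the claim follows from Jensen's inequality. Now let $\varphi(u)=c-u$. Then $P(s)\ge\Pr(0<W\le s)\ge G(s)/2$. Since $0\le c_k\le1/2$,
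$$0\le\Theta_k(s)=kE[P(R)^{k-1}c_k(R/s)]\le kP(s)^{k-1}G(s)/2\le2a_k(s).$$
Thus $|\psi_k|\le a_k$.

For $p\ge3$, (1) shows that $g$ is nonincreasing. So $P$ is concave and increasing, and $P(r)/r$ is nonincreasing. Put $x(r)=r^k/ER^k$ and $y(r)=a_k(r)/Ea_k$. The difference $x-y$ has mean zero, and is nonpositive before some $r_0$ and nonnegative after it. Since $x+y$ increases,
$$E(x^2-y^2)=E\big[(x-y)\{x+y-x(r_0)-y(r_0)\}\big]\ge0 .$$
Hence $E\psi_k^2/(Ea_k)^2\le ER^{2k}/(ER^k)^2$. For $k=2$ this is the claim. For $k=1$, combine it with $E[P/R]\,ER\ge EP$, which is Chebyshev's association inequality.

The last assertion of the theorem follows by letting $\epsilon\to0$ in (a). □

***Proof of Theorem 4.1.*** *The counterexamples.* In each family below, the laws are regular, and the factors in (4) other than $E\psi_k^2$ stay bounded above and away from zero. Since $a_k$ is bounded, it suffices to show that $E\Theta_k^2\to\infty$. The integrand in (3) is nonnegative, and $a_k'\ge cG'$ wherever $G$ is bounded away from zero.

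For (a), mix $N(0,I_p)$ in equal proportions with the spherical law whose radius is uniform on $[1,1+\delta]$. On this interval $G'\ge1/(2\delta)$, while $g\le C\delta^{-1/2}$ by (1). So $\Theta_k\ge c\delta^{-1/2}$ on $[3,4]$. Let $\delta\to0$.

For (b) and (c), take $F_{\eta,L}$ with $\eta\le1/2$ and $L\ge1$. On $[1/2,1]$ we have $G'\ge c$ and $g(r)\le C\{(1-r)^m+\eta/L\}$. Therefore
$$\int_{1/2}^1qa_k'\,dr\ge c\,(L/\eta)^{1-1/m}. \tag{9}$$
For location choose $L=\eta^{-1/2}$. The event $R\ge2$ has probability at least $c\eta$, so $E\Theta_1^2\ge c\eta^{3/m-2}$. This diverges as $\eta\to0$ when $p\ge5$. For shape choose $L=1$ and use the event $2\le R\le3$. Then $E\Theta_2^2\ge c\eta^{2/m-1}$, which diverges when $p\ge6$.

*The positive bounds.* For $j\in\mathbb Z$, let $r_j=2^j$, $I_j=(r_j,2r_j]$ and $\pi_j=\Pr(R\in I_{j-1})$, so that $\sum_j\pi_j=1$. Blocks $I_j$ with $\pi_j=0$ carry no mass and are omitted.

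**Lemma 5.3.** *Let $F$ be unimodal and fix $\gamma\ge\max(m,1)$. For $r\in I_j$ put $A(r)=\Pr(r<R\le2r_j)$. Then, with constants depending only on $p$ and $\gamma$,*
$$G'(r)\le C\,\frac{\pi_j}{r_j},\qquad g(r)\ge c\,\frac{\pi_j}{r_j}\Big(\frac{A(r)}{\pi_j}\Big)^\gamma .$$

The first bound holds because $G'(r)/r^{p-1}$ is nonincreasing. It implies that $A\le C\pi_j$, and that at least half of the mass $A(r)$ lies beyond $r+cr_jA(r)/\pi_j$. For $m\ge1$, keeping only this mass in (1) gives the second bound with exponent $m$. For $m=1/2$, the factor $(1-r^2/R^2)^{m-1}$ is at least one, which gives exponent $1$. Larger exponents follow from $A\le C\pi_j$. This proves the lemma.

Let $M_j(r)=\int_{I_j\cap(0,r]}q\,dG$, which vanishes for $r\le r_j$. Unimodality makes $g$ nonincreasing on $(0,\infty)$. Taking $A$ as the variable of integration, we get for $\gamma>1$
$$M_j(r)\le\frac{C\pi_j}{r_j}\int_0^\infty\frac{dA}{\max\{g(r\wedge2r_j),\,c(\pi_j/r_j)(A/\pi_j)^\gamma\}}
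\le C\pi_j\Big(\frac{\pi_j}{r_j\,g(r\wedge2r_j)}\Big)^{1-1/\gamma}. \tag{10}$$
Since $c_1(x)=E[\xi;\xi\ge x]$ and $a_k'\le CG'$, formula (3) gives
$$0\le\Theta_k(R)\le C\sum_jE\big[(r_j/W)^{k-1}M_j(W)\,\big|\,R\big].$$
By the inequalities of Jensen and Minkowski,
$$\|\Theta_k(R)\|_2\le C\sum_j\big\|(r_j/W)^{k-1}M_j(W)\big\|_2. \tag{11}$$

For shape with $p\le5$, take $\gamma=2$. Since $g(r\wedge2r_j)\ge g(r)$, (10) bounds the square of the $j$th term of (11) by
$$C\int_{r_j}^\infty\frac{r_j^2}{r^2}\cdot\frac{\pi_j^3}{r_j}\,dr=C\pi_j^3 .$$
Hence $E\psi_2^2\le C$. Also $Ea_2=\int_0^1J^2$ and $ER^4\ge(ER^2)^2$. So $ARE_2\ge c$.

For location with $p\le4$, take $\gamma=3/2$ and put $\sigma^2=ER^2$. Monotonicity of $g$ gives
$$\frac{r^3g(r)}3\le\int_0^rx^2g(x)\,dx\le\sigma^2,\qquad\frac{h(r)^3}{3g(r)^2}\le\int_r^\infty(x-r)^2g(x)\,dx\le\sigma^2,$$
where $0/0$ is read as $0$. Splitting at $W=2r_j$ and using (10),
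$$EM_j(W)^2\le C\pi_j^{8/3}r_j^{-2/3}\Big\{r_j\,g(r_j)^{1/3}+\frac{h(2r_j)}{g(2r_j)^{2/3}}\Big\}\le C\pi_j^{8/3}(\sigma/r_j)^{2/3}.$$
By (11) and Hölder's inequality, $\|\Theta_1\|_2\le C(\sigma\sum_j\pi_j^2/r_j)^{1/3}$.

Put $y=\sigma E[a_1/R]$. We have $J(u)\ge cu$ and $E[G(R)/R;\,R\in I_{j-1}]\ge\pi_j^2/(2r_j)$. It follows that $E\psi_1^2\le C(1+y^{2/3})$. Hölder's inequality also gives $y^{2/3}\ge Ea_1^{2/3}=\int_0^1J^{2/3}>0$. Therefore $ARE_1=e_1y^2/E\psi_1^2\ge c$. □

***Proof of Theorem 5.1.*** Put $\theta=2/(p+1)=1/(m+1)$, so that $\theta<1/2$. Let $T_n=n^{-1}\sum_iP_iU_i$, and let $\lambda_n$ be the smallest eigenvalue of $n^{-1}\sum_{R_i\le1}P_i(I_p-U_iU_i^T)$. Then
$$\frac{\lambda_n\|\tilde\mu_n\|}{2(1+\|\tilde\mu_n\|)}\le\|T_n\|\le\|\tilde\mu_n\|\,\frac2n\sum_i\frac{P_i}{R_i}. \tag{12}$$
For the left inequality, compare the objective at $\tilde\mu_n$ and at $0$, using
$$\|z-\mu\|-\|z\|+\mu^Tu\ge\frac{\mu^T(I_p-uu^T)\mu}{2(\|z\|+\|\mu\|)},\qquad u=S(z).$$
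For the right inequality, use the first-order condition at $\tilde\mu_n$. Every subgradient of $\mu\mapsto\|z-\mu\|$ lies within $2\|\mu\|/\|z\|$ of $-u$.

(a) Lemma 5.3 with $\gamma=m$ gives $q(r)\le C(\pi_j/A(r))^m$ on $I_j$. Since $\Pr(R\in I_j,\,A(R)\le x)\le x$, summing over $j$ gives
$$\Pr(q(R)>\lambda)\le C\lambda^{-1/m}.$$
Let $Z'$ be an independent copy of $Z$. Either both values of $q$ exceed $\lambda$, or we may condition on the point with the larger value. Hence
$$\Pr(|D(Z)-D(Z')|\le\delta)\le C\lambda^{-2/m}+4\delta E[q(R)\wedge\lambda]\le C(\lambda^{-2/m}+\delta\lambda^{1-1/m}).$$
Taking $\lambda=\delta^{-m/(m+1)}$ yields
$$\Pr(|D(Z)-D(Z')|\le\delta)\le C\delta^{2\theta}. \tag{13}$$

Define
$$\chi_{ij}=1\{D_n(Z_j)\ge D_n(Z_i)\}-1\{D(Z_j)\ge D(Z_i)\}.$$
It vanishes unless $|D(Z_i)-D(Z_j)|\le2\|\mathbb G_n\|/\sqrt n$. Moreover $\rho_i-G(R_i)=n^{-1}\sum_j\chi_{ij}+O_P(n^{-1/2})$, uniformly in $i$. By (13) and Markov's inequality, uniformly over $\mathcal U$,
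$$\frac1n\sum_i|\rho_i-G(R_i)|=O_P(n^{-\theta}). \tag{14}$$
The vectors $J(G(R_i))U_i$ are bounded, independent and centered, so $T_n=O_P(n^{-\theta})$. Also $\lambda_n\ge(1-1/p)\int_0^{1/2}J-o_P(1)$. Now (12) proves (a).

(b) Constants may now depend on $\eta$. Under $F_{\eta,n}$ the moment $ER^{-2}$ is bounded, so $n^{-1}\sum_iP_i/R_i\le C$ with probability tending to one. By (12), it suffices to bound $\|T_n\|$ from below.

By (13), the largest probability that $D(Z)$ assigns to an interval of length $O(n^{-1/2})$ tends to zero. Thus $\max_i|\rho_i-G(R_i)|=o_P(1)$. With (14), this shows that the first coordinate of $T_n$ is
$$n^{-2}\sum_{i,j}J'(G(R_i))\,\chi_{ij}\,\xi_i+o_P(n^{-\theta}). \tag{15}$$

*Step 1: only a boundary layer contributes.* With probability tending to one, no observation from the normal component falls in the unit ball, and we disregard that event. Let $h_0$ be the function $h$ of the uniform law on the ball. For $\|x\|<1$ put $t(x)=\sqrt n(1-\eta)h_0(\|x\|)$, so that
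$$D(x)=\eta/2+t(x)/\sqrt n+O(1/n).$$
We have $-h_0'(r)\propto(1-r^2)^m$. Hence $n^{\theta/2}$ times the subprobability density of $t(Z)$ is at most $Ct^{\theta-1}$, and converges pointwise to $\kappa t^{\theta-1}$ for some $\kappa>0$. Let $\nu(dt)=\kappa t^{\theta-1}dt$ and $\mathcal L_M=\{x:\|x\|<1,\ t(x)\le M\}$.

Fix $b<M/2$, and consider a pair of observations whose population depths differ by at most $b/\sqrt n$. The probability that this happens with both in the ball, but not both in $\mathcal L_M$, is at most $CbM^{2\theta-1}n^{-\theta}$.

Outside the ball the depth is $\eta\Phi(-R/n)$, where $\Phi$ is the standard normal distribution function. Its density is bounded in $L^2$ and bounded near $\eta/2$, uniformly in $n$. So the probability that such a pair contains an outside point is $O(n^{-1/2})$.

Since $\|\mathbb G_n\|$ is tight and $\theta<1/2$, we conclude as follows. The terms of (15) whose two points are not both in $\mathcal L_M$ have a sum which, multiplied by $n^\theta$, tends to zero in probability as $n\to\infty$ and then $M\to\infty$.

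*Step 2: the outliers tilt the depth in the layer.* For $x\in\mathcal L_M$, (6) forces $h_0(v_n^Tx)=o_P(1)$. Hence $v_n-S(x)=o_P(1)$ uniformly. Both halfspaces in (6) then differ from $\{z:S(x)^Tz\ge1\}$ by a set of vanishing $F_{\eta,n}$-measure. Equicontinuity gives, uniformly on $\mathcal L_M$,
$$\sqrt n\,\{D_n(x)-\eta/2\}=t(x)+B_n(S(x))+o_P(1),\qquad B_n(v)=\mathbb G_n\{z:v^Tz\ge1\}. \tag{16}$$
The process $B_n$ converges weakly to a continuous centered Gaussian process on the sphere, with covariance
$$\eta\Pr(v^TU>0,\ w^TU>0)-\eta^2/4 .$$
Its Cameron–Martin space contains $v\mapsto E[\xi;\,v^TU>0]=c_1(0)v_1$. So its support contains the function $v\mapsto v_1$. Therefore, for every $\epsilon\in(0,1/2)$, the event
$$\mathcal A_n=\{\sup_v|B_n(v)-v_1|<\epsilon/2\}$$
satisfies $\liminf\Pr(\mathcal A_n)>0$. This event does not involve $M$.

*Step 3: the tilt moves the estimate.* Write $t_i=t(Z_i)$ and
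$$\chi^*_{ij}=1\{t_j+\xi_j\ge t_i+\xi_i\}-1\{t_j\ge t_i\}.$$
Call a pair in $\mathcal L_M$ *ambiguous* if $|t_j+\xi_j-t_i-\xi_i|\le2\epsilon$. By (16), on $\mathcal A_n$ and apart from an event of vanishing probability, $\chi_{ij}=\chi_{ij}^*$ for all other pairs in $\mathcal L_M$.

The layer contains of order $n^{1-\theta/2}$ observations, so the law of large numbers for U-statistics applies within it. Let $\xi'$ be an independent copy of $\xi$, and write $\nu^2=\nu\otimes\nu$. Symmetrizing in the two points gives
$$n^{\theta-2}\sum_{Z_i,Z_j\in\mathcal L_M}\chi^*_{ij}\xi_i\xrightarrow{P}-K_M,$$
where
$$K_M=\tfrac12E\Big[|\xi-\xi'|\;\nu^2\{(t,t')\in[0,M]^2:0<t'-t<|\xi-\xi'|\}\Big].$$
For $M\ge1$ we have $K_M\ge K_1>0$.

Likewise, $n^{\theta-2}$ times the number of ambiguous pairs converges in probability. Since $\xi$ has a bounded density, the limit is at most $C\epsilon\,\nu^2\{|t-t'|\le3\}$. This bound is independent of $M$, and is finite because $\theta<1/2$. Fix $\epsilon$ so that it is less than $K_1/2$.

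In the layer, $J'(G(R_i))\to J'(1-\eta)>0$ uniformly. So on $\mathcal A_n$, apart from an event of vanishing probability, the layer contributes at most $-\tfrac12J'(1-\eta)K_1n^{-\theta}$ to (15). By Step 1, we may choose $M$ so that the other terms exceed half of this in absolute value with limiting probability less than $\tfrac12\liminf\Pr(\mathcal A_n)$. This proves (b). □

***Proof of Proposition 5.2.*** At a regular law, (8) and (12) show that $\tilde\mu_n$ is $\sqrt n$-consistent. It solves the first equation of (2), with $V=I_p$, up to a bounded term. So it is asymptotically normal by Proposition 2.1.

Start from $F^{(0)}=N(0,I_p)$. Given $F^{(j-1)}$, condition it on a large ball and mix in $N(0,L^2I_p)$ with a small weight. The result $F^{(j)}$ is regular and unimodal. It can be made as close to $F^{(j-1)}$ in total variation as we wish, uniformly in $L$.

The conditioned density is bounded above and away from zero on the ball, so the argument for (9) applies at its edge. Thus $E\Theta_1^2\to\infty$ as $L\to\infty$, while $E[a_1/R]$ stays bounded. Choose $L$, and then $n_j>n_{j-1}$, so that $\sqrt{n_j}\,\|\tilde\mu_{n_j}\|>j$ with probability at least $3/4$ under $F^{(j)}$.

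Let the radii tend to infinity, and make the successive changes so small that the laws converge in total variation to a law $F$ within $1/(4n_j)$ of each $F^{(j)}$. Then $F$ is spherical and unimodal. Under $F$, the event $\sqrt{n_j}\,\|\tilde\mu_{n_j}\|>j$ has probability at least $1/2$ for every $j$. □

## References

[1] H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 29:972–994, 1958.

[2] M. Hallin, H. Oja, and D. Paindaveine. Semiparametrically efficient rank-based inference for shape II. Optimal R-estimation of shape. *Ann. Statist.*, 34:2757–2789, 2006.

[3] M. Hallin and D. Paindaveine. Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. *Ann. Statist.*, 30:1103–1133, 2002.

[4] T. P. Hettmansperger and R. H. Randles. A practical affine equivariant multivariate median. *Biometrika*, 89:851–860, 2002.

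[5] J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.*, 27:324–335, 1956.

[6] R. Y. Liu and K. Singh. A quality index based on data depth and multivariate rank tests. *J. Amer. Statist. Assoc.*, 88:252–260, 1993.

[7] S. Majumdar and S. Chatterjee. On weighted multivariate sign functions. arXiv:1905.02700, 2019.

[8] J.-C. Massé. Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli*, 10:397–419, 2004.

[9] D. Paindaveine. A Chernoff–Savage result for shape: on the non-admissibility of pseudo-Gaussian methods. *J. Multivariate Anal.*, 97:2206–2220, 2006.

[10] Source manuscript on signed-peripherality functions. Untitled, and apparently a draft of [7].

[11] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15:234–251, 1987.

[12] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

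[13] Y. Zuo and H. Cui. Depth weighted scatter estimators. *Ann. Statist.*, 33:381–413, 2005.

[14] Y. Zuo, H. Cui, and X. He. On the Stahel–Donoho estimator and depth-weighted means of multivariate data. *Ann. Statist.*, 32:167–188, 2004.

[15] Y. Zuo and X. He. On the limiting distributions of multivariate depth-based rank sum statistics and related tests. *Ann. Statist.*, 34:2879–2896, 2006.
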